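# Turbo-Like Ensembles Which Approach the Capacity of the Binary Erasure Channel in $o(1/\varepsilon)$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sason and Wiechman showed that LDPC and accumulator-based ensembles with a non-vanishing fraction of degree-2 variable nodes need $\Omega(1/\varepsilon)$ iterations to achieve a fraction $1-\varepsilon$ of the capacity of the binary erasure channel. This paper asks how many iterations can be saved by stronger constituent codes. We consider two binary linear constituents joined by random interleavers, let the block length tend to infinity, and count the iterations until at most $\varepsilon$ bits per transmitted bit remain erased. The answer depends on the interleaver. With a single uniform interleaver, constituents with at most $2^m$ trellis states need $\Omega(1/(m^2\varepsilon))$ iterations. With a structured (multi-edge type) interleaver, $\varepsilon^{-1/2-\delta}$ iterations suffice for every fixed $\delta>0$ and small $\varepsilon$, with constituents which are direct sums of codes of length polylogarithmic in $1/\varepsilon$. This length is optimal up to the power of the logarithm: codes of length $N$ need $\Omega(1/(N2^N\varepsilon))$ iterations with every such interleaver.

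## 1 Introduction

Codes defined on graphs achieve the capacity of the binary erasure channel (BEC) under message-passing decoding [3], even with a bounded number of edges per information bit [4]. Their decoding delay grows, however, as the gap $\varepsilon$ to capacity vanishes. Khandekar and McEliece [2] conjectured that the number of iterations scales like $1/\varepsilon$.

Sason and Wiechman [1] derived lower bounds of this order from the area theorem [5]. Their bounds cover low-density parity-check (LDPC), irregular repeat-accumulate and accumulate-repeat-accumulate (ARA) ensembles whose fraction of degree-2 variable nodes stays positive. They also viewed an ARA code as two uniformly interleaved constituent codes, and showed that the same bound holds when both constituents are decoded optimally in every iteration [1, Proposition 1].

That proposition has two ingredients, namely simple constituents and a uniform interleaver, and it is natural to ask what each contributes. Some limit on the constituents is needed, since a sufficiently long code approaches capacity without iterating. A code of length $N$ on its own leaves a gap of order at least $N^{-1/2}$. One may therefore expect components of length $N$ to save only a factor polynomial in $N$.

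Earlier work does not seem to address this question. Degree distributions were optimized numerically for fast convergence in [6] and [7], and [7] reports a gain from generalized check nodes when few iterations are allowed. Ensembles with general component codes and several edge types were analyzed for stability in [8]. The bounds of Sahai and Grover [9] apply to very general decoders, but give a number of iterations which is only logarithmic in $1/\varepsilon$. For polar codes [10] with scaling exponent $\mu\ge2$, the latency bound of [12] is of order $\varepsilon^{-(\mu-1)}$.

This paper shows that the above expectation is correct for the uniform interleaver and false for structured interleavers. In the latter case, components of polylogarithmic length reduce the number of iterations to nearly $\varepsilon^{-1/2}$, whereas components of sub-logarithmic length cannot reduce the exponent below 1.

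The construction borrows the chain-rule decomposition of polar codes [10], random large kernels [11], pruning of the polarization tree [13], and multistage decoding [14]. Its main step shows that, with high probability, the successive decisions can be made along a fixed wavefront, in the spirit of the hyperplane method for parallelizing loops [15]. The lower bounds follow [1] in combining an area identity with the Cauchy–Schwarz inequality. They need different estimates of the area, since the transfer curves are no longer concave.

The paper is structured as follows. Section 2 defines the ensembles, Section 3 states and discusses the results, Section 4 proves them, and Section 5 concludes. Two technical lemmas are proved in the appendices.

## 2 Preliminaries

The erasure probability $p\in(0,1)$ is fixed, and $C=1-p$. Implied constants may depend on $p$ and on the parameter $\delta$ of Theorem 1.

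### 2.1 Entropy and EXIT Functions

We regard the bits of a binary linear code $\mathcal K$ as linear forms on $\mathcal K$. A bit is *determined* by a set of bits if it lies in their span. For a set $X$ of erased positions, let $H(X)$ be the dimension of the subcode supported in $X$. Let $F_i(X)=H(X\cup\{i\})-H(X\setminus\{i\})$. It equals 0 if bit $i$ is determined by the other unerased bits, and 1 otherwise.

Suppose that the positions are erased independently with probabilities $a=(a_i)$. The expectations of $H$ and $F_i$ are the conditional entropy $H(a)$ and the extrinsic information transfer (EXIT) function $h_i(a)$. They satisfy (see [5], [17])
$$\frac{\partial H}{\partial a_i}=h_i,\qquad \dim\mathcal K-\sum_i(1-a_i)\le H(a)\le\sum_i a_ih_i(a).\tag{1}$$
The matrix $M_{ij}=\partial h_i/\partial a_j$ is symmetric, with zero diagonal and entries in $[0,1]$. For $b\le a$ and $\xi=a-b$, define the *loss*
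$$w(a,b)=\langle h(a),\xi\rangle-H(a)+H(b)=\int_0^1(1-u)\,\xi^{T}M(a-u\xi)\,\xi\,du\ \ge0.\tag{2}$$

A code has *component length* at most $N$ if it is a direct sum of codes of length at most $N$. It has *memory* at most $m$ if its bits can be ordered so that, at every cut, the spans of the two sides intersect in dimension at most $m$. Equivalently, it has a trellis with at most $2^m$ states at each depth. A bound on the memory is preserved by puncturing, shortening and direct sums (see [18]), and the memory is at most the component length.

### 2.2 Turbo-Like Ensembles

An ensemble is specified by two binary linear constituent codes $\mathcal A$ and $\mathcal B$, with positions $V_{\mathcal A}\cup J$ and $V_{\mathcal B}\cup J$, and by a partition of $J\neq\emptyset$ into *types*. The $n=|V_{\mathcal A}|+|V_{\mathcal B}|$ bits outside $J$ are transmitted. The bits in $J$ are interleaved and are not transmitted.

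Take $q$ copies of each constituent. For each type, identify the bits of that type on the two sides through an independent uniformly random permutation. The interleaver is *uniform* if there is only one type. The design rate is
$$R=\frac{\dim\mathcal A+\dim\mathcal B-|J|}{n}.$$

In every iteration, both constituents perform extrinsic bitwise MAP decoding and exchange their messages. By monotonicity, activating them alternately would save at most a factor of two. We number the iterations from zero and let $q\to\infty$. Density evolution [8], [17] then gives
$$x^{(0)}=y^{(0)}=\mathbf 1,\qquad x^{(l+1)}=\Pi\,h_J^{\mathcal A}(p,y^{(l)}),\qquad y^{(l+1)}=\Pi\,h_J^{\mathcal B}(p,x^{(l)}).\tag{3}$$
Here $x^{(l)},y^{(l)}\in[0,1]^J$ are non-increasing in $l$, and $\Pi$ averages a vector over each type.

Write $a^{(l)}=(p,y^{(l)};p,x^{(l)})$ for the corresponding erasure probabilities on $\mathcal A\oplus\mathcal B$, and set
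$$P_{\rm b}^{(l)}=\frac pn\sum_{v\in V_{\mathcal A}\cup V_{\mathcal B}}h_v(a^{(l)}),\qquad P^{(l)}=P_{\rm b}^{(l)}+\frac{\langle x^{(l)},y^{(l)}\rangle}{n}.$$
Thus $P_{\rm b}^{(l)}$ is the erasure probability of the transmitted bits, and $P^{(l)}$ also counts the unresolved interleaved bits.

**Definition 1.** An ensemble is *$\varepsilon$-good* if $R\ge(1-\varepsilon)C$ and $P^{(l)}\le\varepsilon$ for some $l$. Its *number of iterations* $\ell$ is the least positive integer with $P^{(\ell-1)}\le\varepsilon$.

## 3 Main Results

**Theorem 1 [Fewer iterations with a structured interleaver].** For every $\delta\in(0,\frac12)$ there is a constant $A$ such that, for all sufficiently small $\varepsilon$, there is an $\varepsilon$-good ensemble whose constituents have component length at most $(\ln\frac1\varepsilon)^A$, and for which
$$\ell\le\varepsilon^{-1/2-\delta}.$$
This ensemble also satisfies $|J|\le16n$ and $\lim_{l\to\infty}P^{(l)}=0$.

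**Theorem 2 [Lower bound for the uniform interleaver].** There is a constant $c_p>0$ such that every $\varepsilon$-good ensemble with a uniform interleaver, whose constituents have memory at most $m$ (where $m\ge1$), satisfies
$$\ell\ge\frac{c_p}{m^2\,\varepsilon}.$$

**Theorem 3 [Lower bound for any number of types].** Consider an $\varepsilon$-good ensemble whose constituents have component length at most $N$ (where $N\ge2$). The number of iterations needed to bring the erasure probability of the transmitted bits down to $P_{\rm b}<p$ is at least
$$\frac{C\,(p-P_{\rm b})^2}{p\,N\,2^{N+1}}\cdot\frac1\varepsilon .$$
In particular, for $\varepsilon<p$, the choice $P_{\rm b}=\varepsilon$ gives a lower bound on $\ell$.

The three theorems combine as follows.

**Corollary 1.** Fix $\beta\in(\frac12,1)$. The least component length of an $\varepsilon$-good ensemble with $\ell\le\varepsilon^{-\beta}$ is $(\ln\frac1\varepsilon)^{\Theta(1)}$. If the interleaver is required to be uniform, it is $\Omega(\varepsilon^{-(1-\beta)/2})$.

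**Discussion 1 [Relation to the bounds in [1]].** Repetition codes, single parity-check codes and the two constituents of an ARA code have memory one, whatever their lengths and degrees. Theorem 2 does not depend on these lengths and degrees, and it makes no assumption on degree-2 nodes. It thus extends the scaling in [1, Proposition 1] to all constituents of bounded memory. Its constant is weaker than those in [1], and its target $P^{(l)}\le\varepsilon$ is stricter than the fixed target allowed there.

**Discussion 2 [The cost of an iteration].** The delay saved in Theorem 1 is not hidden inside the iterations. All components are decoded simultaneously, each by Gaussian elimination on a matrix of polylogarithmic size. Hence both the parallel time and the number of operations per transmitted bit are at most $\varepsilon^{-1/2-\delta+o(1)}$, even if every message is recomputed in every iteration. The proof gives $A=O(\delta^{-2})$ with a large constant, so the result is asymptotic in nature.

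## 4 Derivation of the Bounds on the Number of Iterations

### 4.1 Proof of Theorem 1

We first build a component which reduces the recovery of its inputs to the recovery of $\kappa$ times fewer outputs, with negligible loss of rate. The essential point is that the outputs can be supplied in roughly $\sqrt\kappa$ batches.

Fix a multiple $k\ge8$ of 4. For a large integer $s$, put
$$L=s^{6k},\qquad N_0=L^k,\qquad \kappa=L^{k/2-1},\qquad D=\left\lfloor\tfrac13L^{k/4+1}\right\rfloor,\qquad\eta=2^{-s/2}.$$

**Lemma 1.** Let $s$ be sufficiently large in terms of $k$. For every $z\in[0,1]$ there are two families of linear forms in $N_0$ input bits: $c$ *checks*, and at most $N_0/\kappa$ *outputs*. The outputs are divided into $D$ ordered layers and are assigned numbers $z_j\in[0,1]$. If the checks are known and the inputs are erased independently with probability $z$, then:

1. Output $j$ is determined by the unerased inputs and the outputs of earlier layers, except with probability at most $z_j+\eta$.
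2. All inputs are determined by the unerased inputs and all the outputs, except with probability at most $\eta$.
3. $c+\sum_jz_j\le N_0(z+\eta)$.

*Proof.* **Step 1: The transform.** Let $G$ be an invertible binary $L\times L$ matrix. It maps a *block* $v$ of $L$ bits to $L$ *images* $u=Gv$. Given a set $X$ of marked bits in the block, let $G_X$ consist of the corresponding columns. Mark image $a$ if row $a$ of $G_X$ is not in the span of the preceding rows. Exactly $|X|$ images are marked, and:

- (a) An unmarked image $a$ is a linear combination of unmarked bits of the block and marked images $a'<a$.
- (b) A marked bit of the block is a linear combination of unmarked bits of the block and marked images.

Call $X$ *regular* if every image $a\le|X|-s$ is marked and no image $a>|X|+s$ is marked.

A uniformly random $L\times e$ matrix, $e\le L$, has rank $e$ with probability above $\frac14$. Its first $e-s$ rows are dependent with probability at most $2^{-s}$. If $e+s\le L$, its first $e+s$ rows have rank below $e$ with probability at most $2^{-s}$. So for a uniformly random invertible $G$, each $X$ is irregular with probability at most $8\cdot2^{-s}$.

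Fix $G$ for which the fractions of irregular sets of sizes $1,\dots,L$ sum to at most $8L2^{-s}$. With i.i.d. marks of any probability, a block is then irregular with probability at most $8L2^{-s}$.

**Step 2: The tree.** Each node $\alpha$ of the following tree carries a list of linear forms, called *wires*. It also has a *step* $t_\alpha$ and a *time* $\theta_\alpha$. The root carries the inputs, marked when erased, and has step $L^{k/4}$ and time 0.

The marks on the wires of each node will be i.i.d. Let $z_\alpha$ be their probability, and put
$$\mu_\alpha=Lz_\alpha,\qquad\sigma_\alpha=\sqrt{1+Lz_\alpha(1-z_\alpha)}\le\sqrt L,\qquad g_\alpha=s^2\sqrt{L/\sigma_\alpha}\ge s^2L^{1/4}.$$

If $t_\alpha<1$, then $\alpha$ is a leaf. Its wires are outputs, with $z_j=z_\alpha$, and they belong to layer $\lfloor2\theta_\alpha\rfloor$.

Otherwise, divide the wires of $\alpha$ into consecutive blocks of length $L$ and apply $G$ to each block. Images with $a<\mu_\alpha-3s\sigma_\alpha$ become checks. Images with $a>\mu_\alpha+3s\sigma_\alpha$ are discarded. For each remaining $a$, the $a$-th images of the blocks, in order, are the wires of a child $\alpha a$, with
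$$t_{\alpha a}=t_\alpha/g_\alpha,\qquad\theta_{\alpha a}=\theta_\alpha+t_\alpha(a-\mu_\alpha).$$
These wires come from different blocks, so their marks are again i.i.d. Since $g_\alpha>L^{1/4}$, the tree has depth at most $k$. A node at depth $i$ has $L^{k-i}$ wires, so the division into blocks is always possible.

To count the outputs, give each node the weight (number of wires)$/t_\alpha^2$. A node has at most $7s\sigma_\alpha$ children. Their total weight is therefore at most $7s\sigma_\alpha g_\alpha^2/L=7s^5\le s^6$ times its own. The number of wires of a leaf is at most its weight, so the number of outputs is at most
$$s^{6k}N_0L^{-k/2}=N_0/\kappa .$$
The steps decrease at least by half along each edge, so $|\theta_\alpha|\le6sL^{k/4+1/2}$. Hence at most $D$ layers occur.

**Step 3: A typical event.** Let $e_B$ be the number of marked wires in a block $B$. Let $\mathcal E$ be the event that the following hold at every internal node $\alpha$:

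- Every block $B$ of $\alpha$ is regular, and $|e_B-\mu_\alpha|\le2s\sigma_\alpha$.
- If $\alpha a$ and $\alpha(a+1)$ are internal children, and $B',B''$ are their blocks in the same position, then
$$\left|(e_{B'}-\mu_{\alpha a})-(e_{B''}-\mu_{\alpha(a+1)})\right|\le g_\alpha/4.\tag{4}$$

We use Bernstein's inequality in the following form. A sum of independent variables in $[-1,1]$, with variance at most $\sigma^2$ where $\sigma\ge1$, deviates from its mean by more than $2s\sigma$ with probability at most $2e^{-s}$. This handles $e_B$.

The difference $e_{B'}-e_{B''}$ is a sum of $L$ independent terms in $\{-1,0,1\}$, one for each block $B$ of $\alpha$ which feeds $B'$ and $B''$. A term vanishes unless $B$ is irregular or $|e_B-a|\le s$. The point probabilities of the binomial variable $e_B$ are $O(1/\sigma_\alpha)$, so the variance of the sum is $O(sL/\sigma_\alpha)$. Except with probability $2e^{-s}$, the left side of (4) is therefore $O(s^{3/2}\sqrt{L/\sigma_\alpha})$, which is below $g_\alpha/4$ for large $s$.

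There are at most $kN_0/L$ blocks, and this is polynomial in $s$. Hence $\Pr(\mathcal E)\ge1-\eta$.

On $\mathcal E$, every check is marked and no discarded image is marked. The transform preserves the number of marks. So on $\mathcal E$, the sum of $c$ and the number of marked outputs equals the number of erased inputs. This sum is always at most $N_0$, and taking expectations gives item 3.

**Step 4: Time windows.** Assume $\mathcal E$ from now on, and let $\rho=L^{1/4}\ge2s$. Assign to each wire a closed interval, its *window*. A wire of a leaf $\alpha$ has the window $\{\theta_\alpha\}$. A wire in a block $B$ of an internal node $\alpha$ has the window
$$I_B=[T_B-\rho t_\alpha,\;T_B+\rho t_\alpha],\qquad T_B=\theta_\alpha+t_\alpha(e_B-\mu_\alpha).$$

Fix such a block $B$. For each child $\alpha a$, let $I_a$ be the window of the $a$-th image of $B$. Every point of $I_a$ is within
$$(2s\sqrt L+\rho)\,t_\alpha/g_\alpha\le\rho t_\alpha/2$$
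of $\theta_{\alpha a}=T_B+t_\alpha(a-e_B)$. Since $B$ is regular,
$$\min I_a\ge\min I_B\ \text{ if image $a$ is unmarked},\qquad\max I_a\le\max I_B\ \text{ if it is marked}.\tag{5}$$
For consecutive children we also have
$$\min I_{a+1}\ge\max I_a+\tfrac12.\tag{6}$$
Indeed, siblings have equal steps, so they are all leaves or all internal. For leaves, the two windows are points at distance $t_\alpha\ge1$. For internal nodes, (4) shows that the center of $I_{a+1}$ exceeds that of $I_a$ by at least $3t_\alpha/4$, while both radii equal $\rho t_\alpha/g_\alpha\le t_\alpha/8$.

**Step 5: Decoding.** Let $S(\theta)$ be the span of the unerased inputs, the checks, and the wires of all leaves with time at most $\theta$. We claim that a wire with window $I$
$$\text{lies in }S(\max I)\text{ if it is marked, and in }S(\min I-\tfrac12)\text{ if it is unmarked.}\tag{7}$$
We prove the following by induction on the height of $\alpha$: if the unmarked wires of $\alpha$ satisfy (7), then so do all wires of $\alpha$ and of its descendants. For a leaf this holds by the definition of $S$.

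For an internal node, treat the children in increasing order. Consider an unmarked wire of $\alpha a$, which is an image of a block $B$. By (a), it is a combination of unmarked wires of $B$, checks, and marked images of $B$ belonging to children already treated. By (5) and (6), all of these lie in $S(\min I_a-\frac12)$. The induction hypothesis therefore applies to $\alpha a$.

Once all children are treated, (b) and (5) show that the marked wires of $B$ lie in $S(\max I_B)$, because no discarded image is marked. This completes the induction.

The unmarked wires of the root lie in every $S(\theta)$, so (7) holds for all wires. At the root it gives item 2. At the leaves it shows that, on $\mathcal E$, every unmarked output is determined with the help of strictly earlier layers only. This gives item 1. ∎

Let $\mathcal C(z)$ be the code whose words consist of the inputs and outputs of Lemma 1, subject to all checks being zero. Its length is at most $2N_0$, and its dimension is at least $N_0-c$.

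**Choice of parameters.** Choose $k$ so that $\beta=\frac{k+4}{2k-4}<\frac12+\delta$. Note that $3D\le\kappa^\beta$ and $N_0\le\kappa^3$. Set
$$s=\lceil22\log_2(1/\varepsilon)\rceil,\qquad\gamma=\varepsilon^3,\qquad\varepsilon'=C\varepsilon/4,\qquad d=\lceil3/\varepsilon'\rceil .$$
Let $r$ be the least integer with $\kappa^r\ge1/\varepsilon'$. Since $\kappa$ is polylogarithmic in $1/\varepsilon$, we have $\kappa^r=\varepsilon^{-1-o(1)}$. For small $\varepsilon$, it follows that
$$N_0^r\le\varepsilon^{-4},\qquad2N_0^r\eta\le\gamma^2,\qquad\gamma d^2\le1,\qquad\gamma\le p.\tag{8}$$

**The ensemble.** We describe a normal graph [16], that is, a collection of component codes joined by *links*, each of which carries one bit.

There are $n=dN_0^r$ transmitted bits, each belonging to its own repetition code of length five. One further position of each repetition code carries a link of *level 0*. These $n$ links form one *class*, with parameter $p$.

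Given a class of level $i<r$ with parameter $z$, divide its links into groups of $N_0$. Make each group the inputs of a copy of $\mathcal C(z)$. For each $j$, the $j$-th outputs of these copies form a class of level $i+1$, with parameter $\min\{1,z_j+\gamma\}$. Every link of level $r$ ends in the zero code of length one.

The three remaining positions of the repetition codes serve to remove residual erasures, a standard device (see, e.g., [3]). Divide the transmitted bits into groups of $d$, and attach three parity checks of length $d$ to each group. After interleaving, these form a $(3,d)$-regular LDPC code. Realize each of these checks as a balanced tree of parity-check codes of length three.

Let $\mathcal A$ be the direct sum of all these components. Let $\mathcal B$ consist of one repetition code of length two for each link, and give every position in $J$ its own type. Two iterations of (3) then perform one *round* of flooding on the normal graph.

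The component length is at most $2s^{6k^2}\le(\ln\frac1\varepsilon)^{6k^2+1}$. Level $i$ has $n_i\le n\kappa^{-i}$ links, and the trees have at most $6n$ links. Hence $|J|\le16n$.

**The rate.** Let $Z_i$ be the sum of the parameters of all links of level $i$. Let $c_i$ be the total number of checks in the components which these links feed. Item 3 of Lemma 1 gives
$$c_i+Z_{i+1}\le Z_i+n_i\eta+n_{i+1}\gamma .$$
Since $Z_0=np$, we get $\sum_ic_i\le np+2n(\eta+\gamma)$. Now $nR$ is the sum of the dimensions of the components of $\mathcal A$ minus the number of links. Therefore
$$R\ge1-\frac1n\sum_ic_i-\frac{n_r}n-\frac3d\ge C-2(\eta+\gamma)-2\varepsilon'\ge(1-\varepsilon)C.$$

**The number of iterations.** Call a message *upward* if it travels toward higher levels. Define $l_r=1$, $\pi_r=0$ and
$$l_i=D(l_{i+1}+1)+1,\qquad\pi_i=\eta/\gamma+N_0\pi_{i+1}.$$
By (8), every $\pi_i$ is at most $\gamma$.

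We claim the following for every class of level $i$, with parameter $z$. Once all its upward messages have erasure probability at most $z$, all its downward messages have erasure probability at most $\pi_i$ after $l_i$ further rounds.

This is clear for $i=r$. For $i<r$, assume it for level $i+1$ and treat the layers of $\mathcal C(z)$ in order. In (3), the messages entering a component are independent. Suppose that the downward messages on the earlier layers have erasure probability at most $\pi_{i+1}$. By item 1, monotonicity and the union bound, the next upward message on an output $j$ of the current layer is erased with probability at most
$$z_j+\eta+N_0\pi_{i+1}\le z_j+\gamma .$$
The claim for level $i+1$ then applies to all classes of this layer simultaneously. Each layer thus takes $l_{i+1}+1$ rounds.

If all outputs were known, item 2 would bound the extrinsic erasure probability of an input by $\eta/z\le\eta/\gamma$. The union bound over the outputs adds at most $N_0\pi_{i+1}$. This proves the claim.

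The hypothesis of the claim holds at level 0 after one round, and
$$l_0\le(3D)^r\le\kappa^{\beta r}=\varepsilon^{-\beta-o(1)}.$$

After $l_0+2$ rounds, the messages from the repetition codes to the trees have erasure probability at most $\zeta=\gamma$. Every further $O(\ln d)$ rounds replace such a bound $\zeta$ by $\gamma(d\zeta)^2\le\zeta^2$. They also bring the erasure probabilities of the transmitted bits, and of the upward messages of level 0, below $d\zeta$.

All other links are computed from these in $O(r+\ln d)$ rounds. By (8) and the union bound, this gives $P^{(l)}\le\varepsilon^{-O(1)}\zeta$. Hence $P^{(l)}\to0$, and a bounded number of squarings gives $P^{(l)}\le\varepsilon$. We conclude that, for small $\varepsilon$,
$$\ell\le2l_0+O\left(\ln\tfrac1\varepsilon\right)\le\varepsilon^{-1/2-\delta}.\qquad∎$$

### 4.2 Proof of Theorem 2

Both lower bounds use the following form of the area theorem. Here $H$, $h$ and $w$ refer to $\mathcal A\oplus\mathcal B$. Put $\Delta x^{(l)}=x^{(l)}-x^{(l+1)}$, define $\Delta y^{(l)}$ similarly, and let
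$$w_l=w(a^{(l)},a^{(l+1)}),\qquad w_*=H(a^{(0)})-\dim\mathcal A-\dim\mathcal B+nC\ge0 .$$

**Lemma 2.** Every $\varepsilon$-good ensemble satisfies $H(a^{(\ell-1)})\le2n\varepsilon$ and
$$W:=w_*+\sum_{l\ge0}\left(w_l+\langle\Delta x^{(l)},\Delta y^{(l)}\rangle\right)\le2n\varepsilon .$$

*Proof.* The vectors in (3) are constant on types. Hence (1) gives
$$H(a^{(T)})\le nP_{\rm b}^{(T)}+2\langle x^{(T)},y^{(T)}\rangle,$$
which proves the first assertion. For the same reason,
$$\begin{aligned}H(a^{(l)})-H(a^{(l+1)})+w_l&=\langle x^{(l+1)},\Delta y^{(l)}\rangle+\langle y^{(l+1)},\Delta x^{(l)}\rangle\\&=\langle x^{(l)},y^{(l)}\rangle-\langle x^{(l+1)},y^{(l+1)}\rangle-\langle\Delta x^{(l)},\Delta y^{(l)}\rangle .\end{aligned}$$
Summing over $l<T$ shows that the corresponding partial sum of $W$ equals
$$n(C-R)+H(a^{(T)})-\langle x^{(T)},y^{(T)}\rangle\le n\varepsilon+nP^{(T)} .$$
Let $T\to\infty$. ∎

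The next lemma replaces the concavity used in [1]. It shows that, on every scale, most of the rise of an EXIT curve occurs at a normalized slope $O(m)$.

**Lemma 3.** In a code of memory at most $m$, let the positions of a set $U$ have a common erasure probability $y$, and fix the other erasure probabilities. Put $\varphi(y)=\sum_{i\in U}h_i$. Let $0\le u<v\le1$ and $\Delta=\varphi(v)-\varphi(u)$. Then for every positive integer $\lambda$,
$$\int_u^v\left(\frac{(y-u)(v-y)}{(v-u)^2}\,\varphi'(y)-\frac{\lambda\Delta}{v-u}\right)_+dy\le\frac{5m\Delta}{\lambda}.$$

*Proof.* See Appendix I. ∎

For a uniform interleaver, (3) is a scalar recursion $x^{(l+1)}=f(y^{(l)})$, $y^{(l+1)}=g(x^{(l)})$. Write $E=|J|$ and $Z=m\ell n\varepsilon$, and let
$$\nu(f)=\int_0^1\left|f(y)-f(\tfrac12)\right|dy=\int_0^1\min\{y,1-y\}f'(y)\,dy .$$

**Step 1: $E\nu(f)$ and $E\nu(g)$ are $O(Z)$.** The points $y^{(0)},\dots,y^{(\ell-1)},0$ divide $[0,1]$ into $\ell$ cells. Let $y_-$ be the left end of the cell containing $y$. By (2), the loss of $\mathcal A$ across a cell is the integral of $E(y-y_-)f'(y)$ over that cell. For the last cell, this integral is at most $Ey^{(\ell-1)}f(y^{(\ell-1)})\le n\varepsilon$. So Lemma 2 gives
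$$E\int_0^1(y-y_-)f'(y)\,dy\le3n\varepsilon.\tag{9}$$

Cover $(0,1)$ by the intervals $I=[\omega,2\omega]$, for $\omega=\frac14,\frac18,\dots$, and their mirror images about $\frac12$. Let $\omega_I$ be the length of $I$. Let $\Delta_I$ be the rise of $f$ on the concentric interval of twice that length. Summing geometric series gives
$$\sum_I\omega_I\Delta_I\le5\nu(f),\qquad\sum_I\omega_I\int_If'\ge\tfrac12\nu(f).$$

Apply Lemma 3 to the doubled interval, with $\lambda=600m$. The weight in that lemma is at least $\frac16$ on $I$. Hence
$$\mu_I:=\int_I\min\{f',\,3\lambda\Delta_I/\omega_I\}\ge\int_If'-\frac{30m\Delta_I}{\lambda},$$
and therefore $\sum_I\omega_I\mu_I\ge\nu(f)/4$.

A density which is bounded by $b$ and has mass $\mu$ integrates $y-y_-$ to at least $\mu^2/(2b\ell)$. To see this, move its mass to the left ends of the $\ell$ cells and apply the Cauchy–Schwarz inequality. We may assume $\nu(f)>0$. A second application of that inequality gives
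$$\int_0^1(y-y_-)f'(y)\,dy\ge\sum_I\frac{\omega_I\mu_I^2}{6\lambda\ell\Delta_I}\ge\frac{(\nu(f)/4)^2}{30\lambda\ell\,\nu(f)} .$$
With (9), this gives $E\nu(f)=O(Z)$. The same argument applies to $g$.

**Step 2: One constituent almost decodes on its own.** Put $f_0=f(\frac12)$ and $g_0=g(\frac12)$. By symmetry, assume $f_0\le g_0$. By (1) and Lemma 2,
$$H^{\mathcal A}(p,1)+H^{\mathcal B}(p,1)\ge E-n\varepsilon,\qquad H^{\mathcal A}(p,0)+H^{\mathcal B}(p,0)\le2n\varepsilon .$$
The difference of the two left sides is $E\int_0^1(f+g)$. So Step 1 gives $E(1-f_0-g_0)_+=O(Z)$.

Suppose that $f(g_0/2)\ge f_0/2$ and $g(f_0/2)\ge g_0/2$. Then $x^{(l)}\ge f_0/2$ and $y^{(l)}\ge g_0/2$ for all $l$, and so $Ef_0g_0\le4n\varepsilon$. Otherwise, $\nu(f)$ or $\nu(g)$ is at least $f_0g_0/4$. In both cases $Ef_0g_0=O(Z)$.

Since $f_0\le2f_0g_0+(1-f_0-g_0)_+$, we obtain $Ef_0=O(Z)$. Consequently,
$$H^{\mathcal A}(p,1)=H^{\mathcal A}(p,0)+E\int_0^1f=O(Z).$$

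**Step 3: Reduction to a single code.** Puncture $\mathcal A$ at $J$, shorten $\mathcal B$ at $J$, and take the direct sum. This code has length $n$ and memory at most $m$. Its entropy at erasure probability $p$ is at most $H^{\mathcal A}(p,1)+H^{\mathcal B}(p,0)=O(Z)$. Its dimension is at least $nR-H^{\mathcal A}(p,1)\ge nC-O(Z)$.

Let $\varphi$ be the sum of its EXIT functions. By (1),
$$\tau:=\frac1n\left(\int_0^p\varphi+\int_p^1(n-\varphi)\right)=O(m\ell\varepsilon).$$
It remains to show that $\tau=\Omega(1/m)$. We have $\tau>0$ because $\varphi$ is continuous, and we may assume $\tau\le pC/8$.

By monotonicity, $\varphi(p-4\tau)\le n/4$ and $\varphi(p+4\tau)\ge3n/4$. Between these two points, $y(1-y)\ge pC/2$. Lemma 3 on $[0,1]$ therefore gives
$$\frac{pC}4\le8\tau\lambda+\frac{5m}\lambda .$$
The choice $\lambda=\lceil40m/(pC)\rceil$ yields $\tau\ge pC/(64\lambda)=\Omega(1/m)$. ∎

### 4.3 Proof of Theorem 3

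With many types there is no single EXIT chart. Instead, we track a quadratic measure of the progress made in one iteration, and show that it can grow only at the expense of the loss. Let $\psi(x)=x(1-x)$.

**Lemma 4.** Consider a code of component length at most $N$, where $N\ge2$. For $b\le a$, put $\xi=a-b$ and $d=h(a)-h(b)$. Then
$$\sum_i\psi(b_i)\,d_i^2\le\sum_i\psi(h_i(a))\,\xi_i^2+N2^N\,w(a,b).$$

*Proof.* See Appendix II. ∎

Define $d^{(l)}=h(a^{(l)})-h(a^{(l+1)})$ and
$$Q_l=\sum_{j\in J}\left[\psi(x_j^{(l)})\,(\Delta y_j^{(l)})^2+\psi(y_j^{(l)})\,(\Delta x_j^{(l)})^2\right].$$
Then $Q_0=0$. Apply Lemma 4 to $\mathcal A\oplus\mathcal B$ with $a=a^{(l)}$ and $b=a^{(l+1)}$.

On the left side, average over each type and use the convexity of the square. On the right side, average over each type and use that $\psi$ is concave and 1-Lipschitz. With $v$ running over the transmitted bits, this gives
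$$Q_{l+1}+pC\sum_v(d_v^{(l)})^2\le Q_l+2\langle\Delta x^{(l)},\Delta y^{(l)}\rangle+N2^Nw_l.\tag{10}$$

The quantity $w_*$ is the expected excess of the number of received bits over their rank. A component contributes at least one to this excess whenever one of its received bits is determined by its other received bits. Hence
$$C\sum_v\left(1-h_v(a^{(0)})\right)\le Nw_* .$$
Summing (10) and using Lemma 2, we obtain for every $l$
$$pC\sum_v\left[\left(1-h_v(a^{(0)})\right)^2+\sum_{i<l}(d_v^{(i)})^2\right]\le N2^NW\le N2^{N+1}n\varepsilon .$$
The $n(l+1)$ numbers which are squared here sum to $n(1-P_{\rm b}^{(l)}/p)$. By the Cauchy–Schwarz inequality,
$$\frac{C\,(p-P_{\rm b}^{(l)})^2}{p\,(l+1)}\le N2^{N+1}\varepsilon .$$
Since $l+1$ is the number of iterations performed, the theorem follows. ∎

## 5 Summary and Conclusions

We studied how the constituent codes and the interleaver affect the number of iterations of turbo-like ensembles over the BEC, in the limit of infinite block length. Table 1 collects the results.

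| Interleaver | Constituents | Number of iterations |
|---|---|---|
| Uniform | Memory at most $m$ | $\Omega\big(1/(m^2\varepsilon)\big)$ (Theorem 2) |
| Any number of types | Component length at most $N$ | $\Omega\big(1/(N2^N\varepsilon)\big)$ (Theorem 3) |
| One type per position | Suitable components of length $(\ln\frac1\varepsilon)^{O(1)}$ | At most $\varepsilon^{-1/2-\delta}$ (Theorem 1) |

*Table 1: The number of iterations of $\varepsilon$-good ensembles.*

For components of polylogarithmic length, the uniform interleaver enforces the $1/\varepsilon$ scaling up to logarithmic factors, while a structured interleaver brings the exponent arbitrarily close to $\frac12$. The $1/\varepsilon$ scaling is therefore not a consequence of the area theorem and of local tree-likeness alone.

We have not determined whether the exponent $\frac12$ in Theorem 1 can be lowered, or whether the factor $m^2$ in Theorem 2 is tight. The proofs are specific to erasures, and the corresponding question for other symmetric channels is left open.

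## Appendix I: Proof of Lemma 3

First consider a code of length $e$ and memory at most $m$, all of whose positions have erasure probability $y$. Let $\varphi$ be the sum of all its EXIT functions. We show that
$$\int_0^1\big(y(1-y)\varphi'(y)-\lambda e\big)_+dy\le\frac{5me}\lambda.\tag{11}$$

Divide the positions, in trellis order, into consecutive segments of length $r$, the last possibly shorter. Let $\mathcal K_r$ be the direct sum of the projections of the code on these segments, and let $\varphi_r$ be the sum of its EXIT functions. Then $\varphi_r=\varphi$ for $r\ge e$.

Passing from $r$ to $2r$ merges at most $e/r$ pairs of segments. Each merger lowers the dimension by at most $m$. So by (1),
$$\int_0^1(\varphi_r-\varphi_{2r})=\dim\mathcal K_r-\dim\mathcal K_{2r}\le me/r .$$

Since $\mathcal K_{2r}\subseteq\mathcal K_r$, the difference $\varphi_r-\varphi_{2r}$ is a sum of probabilities of events, each depending on at most $2r$ positions. It is therefore a non-negative combination of the functions $b_i(y)=y^i(1-y)^{2r-i}$. These satisfy $y(1-y)b_i'=(i-2ry)b_i$. Under the beta density proportional to $b_i$, the mean of $(i-2ry)^2$ is at most $1+r/2\le2r$. Hence
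$$\int_0^1y(1-y)\,|\varphi_r'-\varphi_{2r}'|\,dy\le\sqrt{2r}\;\frac{me}r .$$
The sum of the right side over $r=\lambda^2,2\lambda^2,4\lambda^2,\dots$ is less than $5me/\lambda$.

Each EXIT function $h$ of $\mathcal K_r$ is the probability of an event which depends on one segment. The quantity $y(1-y)h'$ is the covariance of this event with the number of erasures in the segment, so it is at most $\sqrt r$. Thus $y(1-y)\varphi_{\lambda^2}'\le\lambda e$, and (11) follows.

For the general case, give each position of $U$ an independent uniform label in $[0,1]$, and erase the position if its label is below $y$. Condition on the erasures outside $U$, and on which labels lie below $u$ and which lie above $v$. Puncture the positions now known to be erased, and shorten those known to be unerased.

The result is a random code of memory at most $m$, whose positions are erased independently with probability $(y-u)/(v-u)$. Remove the positions whose EXIT function is identically 0 or 1. They are direct summands of length one, so they do not affect the second derivative of the entropy.

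A position $i$ remains exactly when its label lies in $[u,v]$, and $F_i$ equals 0 at $y=u$ and 1 at $y=v$. Since $F_i$ does not depend on the label of $i$, the expected remaining length is $(v-u)\Delta$. The expected second derivative of the entropy, in the rescaled variable, is $(v-u)^2\varphi'(y)$.

Apply (11) to the random code, take expectations using the convexity of $(\cdot)_+$, and change the variable back to $y$. This gives the lemma. ∎

## Appendix II: Proof of Lemma 4

Both sides are additive over direct sums, so assume that the code has length at most $N$. We first show that, for any erasure probabilities and any $j\ne k$,
$$\operatorname{Cov}(F_j,F_k)\le2^{N-3}M_{jk}.\tag{12}$$

For independent copies $X,X'$ of the erased set,
$$2\operatorname{Cov}(F_j,F_k)=\mathbb E\big[(F_j(X)-F_j(X'))(F_k(X)-F_k(X'))\big].$$
Condition on $X\cap X'$ and $X\cup X'$. The elements of $X\triangle X'$ are then assigned to $X$ or $X'$ by independent fair coins. Let $U=(X\triangle X')\cup\{j,k\}$. Puncturing the erased positions outside $U$ and shortening the unerased ones gives a code on $U$. There are two cases.

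- Suppose that $j$ and $k$ lie in different indecomposable direct summands of this code. Then the two factors depend on disjoint sets of coins, and each has mean zero. The conditional expectation vanishes.
- Otherwise, some minimal dependent set $\Gamma\subseteq U$ contains both $j$ and $k$, since any two elements of a connected matroid lie in a common circuit [19, Chapter 4]. With conditional probability at least $2^{-(N-2)}$, the part of $U\setminus\{j,k\}$ outside $X$ is exactly $\Gamma\setminus\{j,k\}$. In that event, $F_j(X\cup\{k\})-F_j(X\setminus\{k\})=1$.

The last difference is non-negative and has expectation $M_{jk}$. So the second case has probability at most $2^{N-2}M_{jk}$. The product of the two factors is at most 1, and (12) follows.

Now put $c=a-u\xi$ for $u\in[0,1]$, and write $M=M(c)$. Then
$$d=\int_0^1M\xi\,du,\qquad\langle d,\xi\rangle=\int_0^1\xi^TM\xi\,du .$$
Each $M_{jk}$ is the probability of an event which depends on at most $N-2$ positions. Hence $\xi^TM\xi$ is a non-negative combination of the functions $u^i(1-u)^{N-2-i}$. Under the density proportional to such a function, the mean of $1-u$ is $(N-1-i)/N\ge1/N$. By (2),
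$$\langle d,\xi\rangle\le N\,w(a,b).\tag{13}$$

We have $\psi(b_i)\le\psi(c_i)+\xi_i$ and $0\le(M\xi)_i\le N$. Jensen's inequality therefore gives
$$\sum_i\psi(b_i)d_i^2\le\int_0^1\sum_i\psi(c_i)(M\xi)_i^2\,du+N\langle d,\xi\rangle.\tag{14}$$

Let $Y=\sum_j\xi_jF_j(X)$, where $X$ has erasure probabilities $c$. The indicators of the events $i\in X$ are independent, with variances $\psi(c_i)$. Their covariances with $Y$ are $\psi(c_i)(M\xi)_i$. By Bessel's inequality and (12),
$$\sum_i\psi(c_i)(M\xi)_i^2\le\operatorname{Var}Y\le\sum_j\psi(h_j(c))\,\xi_j^2+2^{N-3}\,\xi^TM\xi .$$
Also, $\psi(h_j(c))\le\psi(h_j(a))+d_j$ and $\xi_j\le1$. Substituting in (14) gives
$$\sum_i\psi(b_i)d_i^2\le\sum_j\psi(h_j(a))\,\xi_j^2+(N+1+2^{N-3})\langle d,\xi\rangle .$$
Since $N+1+2^{N-3}\le2^N$ for $N\ge2$, the lemma follows from (13). ∎
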